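# Limits of caching in decomposition-invariant Frank-Wolfe algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov's CacheDiCG algorithm extends the *Decomposition-invariant Conditional Gradient* (DiCG) method with cheap steps over a working set of atoms. It was stated to inherit the linear convergence of DiCG with away steps. We show that it does not, and determine its worst-case rate. For smooth convex objectives the error after $t$ steps is $O(1/t)$, with either away or pairwise steps. If the working set can hold four atoms, this order is attained by a strongly convex quadratic on a 7-dimensional cube, from an open set of starting points.

We then consider away steps with a natural repair, which discards cached steps that make too little progress per unit time. If a DiCG step costs about $R$ cached steps, the repaired method needs $\Theta(R\log(1/\varepsilon))$ oracle calls in the worst case, while DiCG needs $O(\log(1/\varepsilon))$. The lower bound uses three cached atoms and non-quadratic objectives of bounded condition number on a fixed polytope.

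## 1 Introduction

We study Frank-Wolfe (FW) methods for the problem

$$\min_{x\in P} f(x)\tag{1}$$

where $P\subset\mathbb R^n$ is a polytope and $f$ is smooth and convex. The basic method moves towards vertices (*atoms*) found by linear minimization, and zigzagging can make it sublinear even for strongly convex $f$ [4, 15]. DiCG [7, 6, 1] may also move away from the worst vertex of the current face. With such away steps it converges linearly on strongly convex problems [1]. Sharper analyses and new variants appear in [14] and, recently, in [5]. These decomposition-invariant methods do not store atoms.

Kolmogorov [9] added a working set to DiCG. His algorithm, CacheDiCG, follows each DiCG step with *shadow simplex steps* (based on [12]) over the cached atoms. A criterion adapted from [13] ends these steps once their progress per unit time is too low. Theorem 5 of [9] bounds the number of good steps and, for away steps, the number of drop steps. Together the two bounds would give linear convergence.

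The second bound overlooks that a simplex step can undo the loss of dimension achieved by a drop step. We show that this can happen forever, and make the following contributions.

- We prove that CacheDiCG converges at rate $O(1/t)$, and that this is tight for strongly convex quadratics if the working set can hold four atoms (Theorems 1 and 2). Both results cover away and pairwise steps. In particular, the bounds on drop steps in Theorems 5 and 7(d) of [9] are false for CacheDiCG.

- We characterize the polytopes on which the away-step version has a linear rate controlled by the condition number: they are exactly the simplices (Theorem 3). This result assumes bounded runtime ratios, fixed tie-breaking and room for two atoms, and allows a nonempty initial working set.

- We show that rejecting unsuccessful simplex steps restores linear convergence of the away-step version. However, it can multiply the number of oracle calls by the order of the cost ratio between the two kinds of step, and this is tight with three cached atoms (Theorem 4). The possible loss is thus largest for expensive oracles, the case for which caching is intended.

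We are not aware of earlier lower bounds for CacheDiCG. Unlike in the classical examples [4, 15], the algorithm in Theorem 2 selects a direction of slope $\Omega(1)$ in every iteration. The cached steps keep that direction blocked.

Section 2 recalls the algorithms. Section 3 treats CacheDiCG as published, Section 4 treats its modifications, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Background and preliminaries

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, and $D$ is the diameter of $P$. Let $P_x$ be the minimal face containing $x$, and $\dim(x)$ its dimension. For $g=\nabla f(x)$ define

$$h(x)=f(x)-\min_P f,\qquad w^+(x)=\max_{s\in P}\langle g,x-s\rangle,\qquad w(x)=\max_{s\in P,\;v\in P_x}\langle g,v-s\rangle .$$

Then $h\le w^+\le w$. The *slope* of a direction $d$ is $\langle g,-d\rangle$, and the *gain* of a step is the decrease in $f$. We write $t_+=\max\{t,0\}$. If $f$ is $m$-strongly convex, then $h(x)\le w(x)^2/(2\mu)$, where $\mu/m>0$ depends only on $P$ [10, 1].

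### 2.1 Decomposition-invariant Conditional Gradient (DiCG) [7, 6, 1]

A *DiCG step* obtains vertices $s\in\arg\min_P\langle g,\cdot\rangle$ and $v\in\arg\max_{P_x}\langle g,\cdot\rangle$ from two oracles. Option AFW lets $d$ be whichever of $s-x$ and $x-v$ has the larger slope. Option PFW takes $d=s-v$. The output $y$ minimizes $f$ on the feasible part of the ray $\{x+\eta d:\eta\ge0\}$. We also set

$$\Delta_0=f(x)-\inf_{\eta\ge0}f(x+\eta d).$$

The step is a *drop step* if $\dim(y)<\dim(x)$. Any other step is *good* if $y=s$ or $y$ is not the last feasible point of the ray.

We use the following facts about AFW with strongly convex $f$ [9, Theorems 1 and 4]. Let $\rho=1/(8LD^2)$ and $\theta=\min\{2\rho\mu,1/2\}$.

- **(F1)** Each step from a non-optimal point is good or drop. A good step gains at least $\theta h(x)$.
- **(F2)** $\Delta_0\ge\rho\,w(x)^2\ge\theta h(x)$.

At most $n$ drop steps can occur in a row. Hence DiCG with AFW reduces the error from $h_0$ to $\varepsilon$ within $(n+1)\lceil\theta^{-1}\ln(h_0/\varepsilon)\rceil$ steps.

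### 2.2 DiCG with a working set [9]

Let $\mathcal W$ be a set of atoms. A *simplex step* at $x$ computes $c_0=\langle g,x\rangle$ and $c(a)=\langle g,a\rangle$ for $a\in\mathcal W$. It then finds the unique $\delta$ with

$$\tau:=c_0-\delta=\sum_{a\in\mathcal W}(\delta-c(a))_+ .\tag{2}$$

If $c(a)\ge c_0$ for all $a$, then $\tau=0$ and $x$ is unchanged. Otherwise the step minimizes $f$ on the segment $[x,u]$, where

$$u=\sum_{a\in\mathcal W}\nu_a a,\qquad \nu_a=(\delta-c(a))_+/\tau .$$

CacheDiCG has parameters $M\ge1$ and $\kappa\in(0,\infty]$; the experiments in [9] use $M=10$. It starts from any $x^{(0)}\in P$ with $\mathcal W=\emptyset$ and repeats the following *iteration*.

> **Algorithm 1: one iteration of CacheDiCG**
>
> 1. Make a DiCG step, recording $\Delta_0$ and the runtime $T_0$.
> 2. Add its atom $s$ to $\mathcal W$. If $|\mathcal W|>M$, remove the least recently used atom.
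> 3. For $t=1,2,\dots$ make a simplex step, recording its gain $\Delta_t$ and runtime $T_t$. Stop if $\Delta_t/T_t\le\Delta_0/T_0$ or $T_1+\dots+T_t\ge\kappa T_0$.

A simplex step is *successful* if $\Delta_t/T_t>\Delta_0/T_0$. We call the numbers $T_0/T_t$ *cost ratios*. An iteration is good or drop according to its DiCG step, and $h_N$ denotes the error after $N$ iterations. All steps are invariant under affine changes of coordinates.

## 3 The rate of DiCG with a working set

The fresh atom $s$ is always available to the next simplex step. This gives the rate of the basic FW method, as shown in Appendix A.

**Theorem 1.** *For either option, any $M\ge1$, any $\kappa$ and any runtimes,*

$$h_N\le\frac{\max\{32LD^2,\;8h_0\}}{N+8}.$$

Our main result is that strong convexity does not improve this order.

**Theorem 2.** *There is a strongly convex quadratic $f$ on a 7-dimensional cube with the following property. For each of AFW and PFW there is a nonempty open set of starting points such that, for any $M\ge4$, any $\kappa$ and any runtimes:*

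*(a) every iteration of CacheDiCG is a drop iteration;*

*(b) the error after a total of $t$ DiCG and simplex steps is $\Theta(1/t)$;*

*(c) if the cost ratios are bounded, then $h_N=\Theta(1/N)$.*

The proof is in Appendix B. All oracle answers in it are unique, and no atom is ever evicted.

The example has three essential coordinates $p,z,b$. The error is about $z$, and one unobstructed DiCG step would set $z$ to zero. Simplex steps zigzag in $p$ with step size $\Theta(z)$. They also give a small weight to a cached atom with $b>0$, which the oracle no longer returns. With one simplex step per iteration this weight is $\Theta(z)$, so $b=\Theta(z^2)$. The next DiCG step therefore hits the constraint $b\ge0$ after reducing $z$ by only $\Theta(z^2)$.

**Remark 1.** The cube is affinely isomorphic to the path polytope of a chain of seven diamonds, and to the perfect matching polytope of seven disjoint 4-cycles. Theorem 2 thus applies to both families, which are used in [9].

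**Remark 2.** The recursive procedure [9, Algorithm 6] is also affected. Add a coordinate $\zeta\in[0,2]$ with cost $\zeta+\zeta^2$, start it at zero, and use the reduction of [9, Example 1] after rescaling to the unit cube. The top level fixes $\zeta$, and the next level runs CacheDiCG on our example. There $w(x^{(0)})\le11$, while $w(x)\ge2$ throughout. If the inner DiCG steps are at least 31 times cheaper than the outer step, the test for returning to the top level never succeeds.

Next, we ask for which polytopes a linear rate survives. The answer is proved in Appendix C.

**Theorem 3.** *Consider AFW with $M\ge2$ and cost ratios at most $R$, and allow a nonempty initial working set.*

*(a) Let $P$ be a simplex and $f$ be $m$-strongly convex. Then any $\dim P+2$ consecutive iterations divide the error by at least $1+\theta'$, where $\theta'>0$ depends only on $P$, $L/m$ and $R$.*

*(b) Let $P$ be any other polytope, with oracles that break ties by a fixed order of the atoms. Then there is a constant $c$ with the following property. For every sufficiently small $\lambda>0$ there are a quadratic $f$ with $L/m\le c$ and an initial state with $|\mathcal W|=1$ for which all iterations are drop iterations and $h_N\ge e^{-c\lambda N}h_0>0$.*

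## 4 Restoring linear convergence

With bounded cost ratios, all late simplex steps in Theorem 2 are unsuccessful. This suggests *rejecting* such steps, that is, restoring the previous point before ending the iteration. Every retained simplex step then makes more progress per unit time than $\Delta_0/T_0$. Even so, the guarantee of DiCG is not recovered.

**Theorem 4.** *Consider CacheDiCG with AFW and rejection of unsuccessful steps.*

*(a) If $f$ is strongly convex and the cost ratios are at most $R\ge1$, then error $\varepsilon<h_0$ is reached within $(n+1)\lceil (R/\theta)\ln(h_0/\varepsilon)\rceil$ iterations.*

*(b) There are a polytope affinely isomorphic to the 5-dimensional cube and constants $m,L>0$ with the following property. For every $R\ge700$ there are an $m$-strongly convex $C^2$ function with $L$-Lipschitz gradient and a starting point such that, if $M\ge3$, $\kappa>2/R$ and all cost ratios lie in $[R/2,R]$, at least*

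$$\frac{R}{50}\ln\frac{h_0}{\varepsilon}$$

*iterations are needed for every sufficiently small $\varepsilon$.*

The proof is in Appendix D. On the instances of part (b), DiCG without a cache needs $O(\log(h_0/\varepsilon))$ steps, with a constant independent of $R$.

A safe modification is to preserve the face reached by a drop step. It is the analogue of confining corrective steps to the active set, as in [3, 8]. Following [9], let $\Delta_{\dim}$ bound the increase in $\dim(x)$ caused by one move towards an atom.

**Proposition 5.** *Let $f$ be strongly convex. Suppose that after an AFW drop step with output $y$, the simplex steps of that iteration use only $\mathcal W\cap P_y$. Then, until error $\varepsilon<h_0$ is reached, the numbers of good and drop iterations satisfy*

$$N_{\rm good}\le\lceil\theta^{-1}\ln(h_0/\varepsilon)\rceil,\qquad N_{\rm drop}\le(M+1)\Delta_{\dim}N_{\rm good}+\dim(x^{(0)}).$$

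*Proof.* The first bound follows from (F1). A drop iteration ends in $P_y$, so it lowers the dimension. A good iteration with DiCG output $y$ ends in $\operatorname{conv}(\{y\}\cup\mathcal W)$. Any point of this set is reachable from $y$ by at most $M$ moves towards atoms, so the iteration raises the dimension by at most $(M+1)\Delta_{\dim}$. ∎

This is the counting argument of [9], which becomes valid under the added restriction.

## 5 Conclusions and discussion

Inserting descent steps into DiCG can reduce its rate from linear to $\Theta(1/t)$. The test based on progress per unit time does not prevent a large loss, since it ignores the drop steps that a cheap step makes necessary later. We therefore suggest implementing CacheDiCG with the restriction of Proposition 5.

Our examples do not contradict the experiments of [9] or its bounds on good steps. They start away from vertices and violate strict complementarity, and we make no claim about typical instances. We leave open the exact rate for $M\le3$, and whether the factor $R$ in Theorem 4(b) can be attained by quadratics.

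## A Upper bound: proof of Theorem 1

Consider a simplex step with $\tau>0$, and let $\bar\nu=\max_a\nu_a$. Every atom of positive weight has $c_0-c(a)=\tau(1+\nu_a)$. Since $5(1+\bar\nu^2)\ge4(1+\bar\nu)$,

$$\langle g,x-u\rangle=\tau\Big(1+\sum_a\nu_a^2\Big)\ge\tfrac45\tau(1+\bar\nu)=\tfrac45\max_{a\in\mathcal W}\langle g,x-a\rangle.\tag{3}$$

Now consider an iteration from a non-optimal $x$, with DiCG output $y=x+\eta d$. Put $G=w^+(x)$ and $C=LD^2$. In both options $d$ has slope at least $G$ and norm at most $D$. Three cases are possible.

- $\eta\ge G/(3C)$. Comparison with step size $G/(3C)$ shows that the DiCG step gains at least $5G^2/(18C)$.
- The DiCG step gains at least $G/3$.
- Neither holds. By convexity and the Lipschitz property,
$$\langle\nabla f(y),y-s\rangle=\langle\nabla f(y),y-x\rangle+\langle\nabla f(y),x-s\rangle\ge f(y)-f(x)+G-C\eta\ge G/3.$$
Since $s\in\mathcal W$, the first simplex step has slope at least $G/4$ by (3). It gains at least $\max_{\gamma\in[0,1]}(\gamma G/4-C\gamma^2/2)\ge\min\{G^2/(32C),G/8\}$.

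Let $B=\max\{32C,8h_0\}$. As $G\ge h(x)$, each case gives $h_{N+1}\le h_N-h_N^2/B$. While the errors are positive this implies $1/h_{N+1}\ge1/h_N+1/B$. The claim follows from $1/h_0\ge8/B$. ∎

## B Lower bound: proof of Theorem 2

### B.1 Loading the working set

We first describe a device that puts prescribed atoms into an empty working set. It is used again in Appendix D.

Let $P_0\subset\mathbb R^3$ be a polytope, and let $f_0$ be smooth, $m_0$-strongly convex and minimized over $P_0$ at the origin. Given vectors $n_1,\dots,n_J\in\mathbb R^3$, let $P=P_0\times[0,2]^J$ and

$$f(\bar x,r)=f_0(\bar x)+\sum_{j=1}^J\Big(r_j+\ell_j(r)\langle n_j,\bar x\rangle+K\ell_j(r)^2\Big),\tag{4}$$

where $\ell_j(r)=r_j-2r_{j-1}+r_{j-2}$, $r_0=r_{-1}=0$ and $K=2\sum_j\|n_j\|^2/m_0$.

The added quadratic form is at least $\frac K2\|\ell(r)\|^2-\frac{m_0}4\|\bar x\|^2$, and the map $\ell$ is invertible. So $f$ is strongly convex. Near the origin $\partial f/\partial r_j=1+O(\|(\bar x,r)\|)$. Hence the origin minimizes $f$ over $P$, and near it the algorithm acts on the face $r=0$ exactly as it does on $(P_0,f_0)$.

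Let $\sigma>0$ be small, and fix a target $\bar y\in P_0$ of norm $O(\sigma)$ and atoms $s_j,v_j$ of $P_0$. Extend $s_j$ by $r=0$. Extend $v_j$ by $r_i=0$ for $i<j$ and $r_i=2$ for $i\ge j$. Set $x_{J+1}=(\bar y,0)$ and define backwards

$$x_j=x_{j+1}+\tfrac\sigma2(v_j-x_{j+1})\quad\text{(AFW)},\qquad x_j=x_{j+1}+\tfrac\sigma2(v_j-s_j)\quad\text{(PFW)}.$$

At $x_j$ we have $r_i=0$ for $i<j$, and $r_i=(i-j+1)\sigma+O(\sigma^2)$ for $i\ge j$. Thus $\ell_j=\sigma+O(\sigma^2)$, and the other $\ell_i$ are $O(\sigma^2)$. The first three components $\bar x_j$ of $x_j$ and $\bar g_j$ of $\nabla f(x_j)$ therefore satisfy

$$\bar g_j=\nabla f_0(\bar x_j)+\sigma n_j+O(\sigma^2).\tag{5}$$

**Lemma 6.** *Suppose that $\bar x_j$ is interior to $P_0$, that $s_j$ and $v_j$ are the unique minimizer and maximizer of $\langle\bar g_j,\cdot\rangle$ on $P_0$, and that $\langle\bar g_j,s_j\rangle=O(\sigma)$. For small $\sigma$, the DiCG step at $x_j$ obtains $s_j$ from the oracle and is a drop step ending at $x_{j+1}$.*

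*Proof.* The face $P_{x_j}$ is $\{r_1=\dots=r_{j-1}=0\}$, and all $\partial f/\partial r_i$ are positive. So the oracles return $s_j$ and $v_j$. The direction $s_j-x_j$ has slope $O(\sigma)$, while $x_j-v_j$ has slope at least $2-O(\sigma)$. Hence AFW moves away from $v_j$.

In both options the search ray reaches $x_{j+1}$ after distance $O(\sigma)$. It leaves $P$ there, because $r_j$ reaches zero. The slope stays positive over this distance, so the step ends at $x_{j+1}$, which lies in a proper face of $P_{x_j}$. ∎

### B.2 The instance

Use coordinates $(p,z,b)$ on $P_0=[-1,1]\times[0,2]^2$, and let

$$f_0=z+\tfrac12Q,\qquad Q(p,z,b)=p^2+z^2+zb+b^2 .$$

Then $\nabla f_0=(p,\;1+z+b/2,\;z/2+b)$, and the minimum over $P_0$ is $f_0(0)=0$. The working set will consist of $o_\pm=(\pm1,0,0)$ and $a_\pm=(\pm1,0,2)$.

Define $f$ by (4) with $J=4$ and the data below, and take $\bar y=(\sigma+\sigma^2,\sigma,\sigma^2/2)$. The last two columns are correct up to $O(\sigma)$.

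| $j$ | $n_j$ | $s_j$ | $v_j$ | $\bar x_j/\sigma$, AFW | $\bar x_j/\sigma$, PFW |
|---|---|---|---|---|---|
| 1 | $(-30,0,-5)$ | $a_+$ | $(-1,2,0)$ | $(1,5,2)$ | $(1,5,0)$ |
| 2 | $(30,0,-5)$ | $a_-$ | $(1,2,0)$ | $(1.5,4,2)$ | $(2,4,1)$ |
| 3 | $(-30,0,30)$ | $o_+$ | $(-1,2,2)$ | $(1,3,2)$ | $(1,3,2)$ |
| 4 | $(30,0,30)$ | $o_-$ | $(1,2,2)$ | $(1.5,2,1)$ | $(2,2,1)$ |

All $\bar x_j$ are interior: for PFW the last coordinate of $\bar x_1$ is exactly $\sigma^2/2$. By (5), the signs of $\bar g_j$ select $s_j$ and $v_j$. Also $\langle\bar g_j,s_j\rangle=O(\sigma)$, since $s_j$ has $z=0$. So Lemma 6 applies.

At $x_2,x_3,x_4$ we have

$$c_0=z+\sum_ir_i+O(\sigma^2)\le10\sigma+O(\sigma^2),$$

while (5) gives $c(a)\ge20\sigma-O(\sigma^2)$ for every atom cached so far. Hence the simplex steps of the first three iterations do not move. The run from $x_1$ reaches $(\bar y,0)$ in its fourth DiCG step, with $\mathcal W=\{o_\pm,a_\pm\}$.

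The point $x_1$ is interior to $P$. All comparisons above are strict, and each DiCG step makes exactly one new constraint tight. By continuity, runs from a neighbourhood of $x_1$ reach the face $r=0$ close to $\bar y$, with the same working set. From now on we omit $r$.

### B.3 An invariant

For $x=(p,z,b)$ write $q=|p|$, $e=q-z$ and $k=z+2b$. Call $x$ *regular* if

$$0<z\le10^{-4},\qquad 0\le b\le0.015z,\qquad |e|\le0.01z .$$

At a regular point, $z\le k\le1.03z$ and $1.98z^2\le Q\le2.04z^2$. A regular point has

- *type D* if $b\le z^2$ and $e>0$; for PFW we also require $e\le2.2z^2$;
- *type S* if $b>0$ and $-b/2<e\le Q$; for PFW we also require $e>0$.

For small $\sigma$, all points sufficiently close to $\bar y$ have type D. We use primes for quantities after a step.

**Lemma 7.** *A simplex step from a point of type D or S ends at a point of type S. It satisfies $z'=(1-\gamma)z$ with $1.97z\le\gamma\le2.02z$, and $b'\le b+1.35(e_++Q)$.*

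*Proof.* By symmetry assume $p=-q$. Then

$$c_0=z+Q,\qquad c(o_\pm)=\mp q,\qquad c(a_\pm)=\mp q+k .$$

Put $G=c_0+q=2z+e+Q$ and $\omega=G-2k=e+Q-4b$. The solution of (2) is $\delta=-q+G/2$ if $\omega\le0$, and $\delta=-q+k+\omega/3$ if $\omega>0$. In both cases $\delta<q$, so $o_-$ and $a_-$ have zero weight. The weight of $a_+$ is

$$\nu=\frac{\omega_+}{3k+2\omega_+}\le\frac{\omega_+}{3z}\le0.0035,$$

and $u=(1,0,2\nu)$.

The direction $u-x$ has slope $G-\nu k\in[1.98z,2.02z]$, and $Q(u-x)\in[1,1.001]$. The step size $\gamma$ is their quotient, so it lies in the stated range. The new point has

$$p'=\gamma-(1-\gamma)q\in(0,\gamma],\qquad z'=(1-\gamma)z,\qquad b'=(1-\gamma)b+2\gamma\nu .$$

Since $2\gamma\nu\le1.35\,\omega_+$, the bound on $b'$ follows.

We next check that $0<b'\le0.015z'$. If $b=0$, then $x$ has type D, so $\omega>0$ and $\nu>0$. Thus $b'>0$ always. For the upper bound there are three cases.

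- Type D: $b'\le z^2+1.35(0.01z+2.04z^2)\le0.014z\le0.015z'$.
- Type S with $\omega\le0$: $b'/z'=b/z$.
- Type S with $\omega>0$: here $4b<2Q$ and $\omega\le2Q$, so $b'\le3.2Q\le0.015z'$.

Exact line search gives $\langle\nabla f_0(x'),u\rangle=\langle\nabla f_0(x'),x'\rangle$, that is,

$$e'=Q'-\nu k'.\tag{6}$$

Hence $e'\le Q'$. Since $k'\le1.03z\le\gamma$, also $e'>-\gamma\nu\ge-b'/2$. From $p'\le2.02z$ we get $Q'\le6z^2\le0.01z'$. So $|e'|\le0.01z'$, and $x'$ is regular.

Finally, for PFW both types have $e\le2.2z^2$, so $\omega_+\le4.24z^2$. Then $\nu k'\le1.46z^2<Q'$, and (6) gives $e'>0$. ∎

**Lemma 8.** *A DiCG step from a point of type S leaves $\mathcal W$ unchanged and is a drop step. It ends at a point of type D with $b'=0$ and*

$$(z',e')=\frac{(z-b,\;e+b/2)}{1-b/2}\quad\text{(AFW)},\qquad (z',e')=(z-b,\;e)\quad\text{(PFW)}.$$

*Proof.* By symmetry assume $p>0$. All three partial derivatives are positive, so $s=o_-$ and $v=(1,2,2)$. The slope of $s-x$ is at most $2.02z$, and that of $x-v$ is at least $2-z$. So AFW moves away from $v$.

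The last feasible point of the ray is $(x-\frac b2v)/(1-\frac b2)$ for AFW, and $(p-b,z-b,0)$ for PFW. Up to this point all partial derivatives stay positive and all coordinates decrease. Hence the step ends there. This gives the formulas, with $0<z'\le z$, and the dimension falls from 3 to 2.

For AFW we have $e'>0$ and $e'/z'\le(Q+b/2)/(z-b)<0.01$. For PFW we have $0<e'\le2.04z^2\le2.2(z')^2$, since $z'\ge0.985z$. ∎

Every DiCG step is followed by at least one simplex step. So all DiCG steps after the fourth start at points of type S, however many simplex steps are made. This proves part (a).

### B.4 The rate

Define the potential $Z=z-4b-6e_+$. At regular points $0.88z\le Z\le z$. By Lemma 8, DiCG steps neither decrease $Z$ nor increase $z$. By Lemma 7 and $e'\le Q'$, a simplex step gives

$$Z'\ge Z-2.02z^2-5.4Q-6Q'\ge Z-26z^2\ge Z-34Z^2 .$$

Consequently every simplex step satisfies

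$$1/Z'\le1/Z+35,\qquad 1/z'\ge1/z+1.97 .$$

At least $(t-1)/2$ of the first $t$ steps are simplex steps. So $z=\Theta(1/t)$, and $h=z+Q/2$ proves part (b).

At a point of type S the DiCG direction has slope at least $1.9$ and $Q(d)\le16$. Hence $\Delta_0>0.1$, whereas simplex steps gain $O(z^2)\to0$. With bounded cost ratios only finitely many simplex steps are successful. All sufficiently late iterations then consist of two steps, which proves part (c). ∎

## C General polytopes: proof of Theorem 3

### C.1 Simplices

Let $P$ have $k$ vertices. Consider $k+1$ consecutive iterations with total gain $\Gamma$ and final error $\bar h>0$. It suffices to bound $\Gamma/\bar h$ from below.

A good step gives $\Gamma\ge\theta\bar h$. So does any DiCG step along $s-x$: then $w^+\ge\max\{w/2,h\}$, and the gain is at least $\min\{(w^+)^2/(2LD^2),w^+/2\}$. A successful simplex step gives $\Gamma\ge\theta\bar h/R$ by (F2).

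Otherwise each iteration consists of one away step, which sets the barycentric coordinate of its away vertex to zero, and one simplex step. Some vertex $v$ is then removed twice. Away steps keep zero coordinates at zero. So between the two removals, a simplex step from some point $y$ gave $v$ positive weight, which implies $\langle\nabla f(y),v-y\rangle<0$.

The second removal starts at a point $x$ with $\langle\nabla f(x),v-x\rangle\ge w(x)/2$. Subtracting the two inequalities gives

$$w(x)/2\le\langle\nabla f(x)-\nabla f(y),v-y\rangle+\langle\nabla f(x),y-x\rangle\le LD\|x-y\|+\Gamma .$$

An exact line search that moves a distance $l$ gains at least $ml^2/2$. At most $2k$ of them lead from $y$ to $x$, so $\|x-y\|^2\le4k\Gamma/m$. Therefore

$$\Gamma\ge\min\Big\{\frac{w(x)}4,\frac{m\,w(x)^2}{64kL^2D^2}\Big\}\ge\min\Big\{\frac14,\frac{m\mu}{32kL^2D^2}\Big\}\,\bar h .$$

This proves part (a).

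### C.2 Other polytopes

We work in the affine hull of $P$.

**Lemma 9.** *If $P$ is not a simplex, it has two adjacent facets, given by inequalities $z\ge0$ and $b\ge0$, such that some vertex maximizing $z$ has $b>0$.*

*Proof.* Suppose not. Take any facet $F$ and a vertex $v$ farthest from its hyperplane. Then $v$ lies in all facets adjacent to $F$. So every facet inequality of the pyramid $\operatorname{conv}(F\cup\{v\})$ is valid for $P$, and $P$ equals this pyramid.

Thus each facet omits exactly one vertex. Every vertex is omitted by some facet, so it lies outside the affine hull of the others. Hence $P$ is a simplex. ∎

Let $E$ be the ridge $\{z=b=0\}$, and place the origin in its relative interior. Near the origin, $P$ is described by $z,b\ge0$. Choose three vertices:

- $o$ is the first vertex of $E$ in the tie-breaking order;
- $v$ is the first lexicographic maximizer of $(z,b)$;
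- $a$ is any vertex with $z(a)=0<b(a)$.

Scale so that $z(v)=b(a)=1$, and put $\beta=b(v)>0$. Complete $z,b$ to linear coordinates $(z,b,\xi)$ with $\xi(a)=\xi(v)=0$. For small $\lambda\le1/2$ let

$$f=\tfrac12\big(z^2+b^2+\|\xi\|^2\big)-\lambda zb .$$

Its condition number is bounded independently of $\lambda$. Below, $z>0$ is sufficiently small in terms of $P$ and $\lambda$.

*Simplex step.* At $y=(z,0,0)$ we have $c_0=z^2$, $c(a)=-\lambda z$ and $c(o)=0$. For $\mathcal W=\{a,o\}$ we get $\delta=(z^2-\lambda z)/2<0$, so $u=a$. The step size is $z(\lambda+z)/(1+2\lambda z+z^2)$, and the gain is at most $\lambda^2z^2$. The result $x(z)=(z,\lambda z,0)+O(z^2)$ is an interior point with $\xi=0$.

*DiCG step.* Let $x=x(z)$. Exact line search towards $a$ gives

$$g_b=\langle g,a\rangle=\langle g,x\rangle=2f(x)\in(0,z^2].$$

Also $g_z=(1-\lambda^2)z+O(z^2)$ and $g_\xi=0$. So the oracles return $o$ and $v$. The slopes of $o-x$ and $x-v$ are $O(z^2)$ and $(1-\lambda^2)z+O(z^2)$ respectively. Hence the away direction is chosen, and $\Delta_0\ge z^2/(4+4\beta^2)$.

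The ray leaves $P$ at $(z',0,0)$, where $z'=(1-\lambda/\beta)z+O(z^2)$. In particular $(1-2\lambda/\beta)z\le z'\le z$. The derivative along the ray there is a positive multiple of $z'(z'-1+\lambda\beta)<0$. So the step ends there and is a drop step.

If $R\lambda^2\le1/(4+4\beta^2)$, the following simplex step is unsuccessful, and the iteration ends at $x(z')$. Starting from $(x(z_0),\{a\})$ we obtain iterates $x(z_N)$ with $h_0\le z_0^2/2$ and $h_N\ge z_{N+1}^2/2$. For $N\ge1$ and $\lambda\le\beta/4$ this gives

$$h_N/h_0\ge(1-2\lambda/\beta)^{2N+2}\ge e^{-16\lambda N/\beta}.$$

This proves part (b). ∎

## D Rejecting unsuccessful steps: proof of Theorem 4

### D.1 Upper bound

A drop iteration without a successful step now lowers the dimension. So among any $n+1$ consecutive iterations, one is good or contains a successful step. By (F1) and (F2), that iteration multiplies the error by at most $1-\theta/R$. This proves part (a).

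### D.2 The trajectory

For part (b) we prescribe a trajectory and then realize it by local corrections to a quadratic. This is a standard technique, used for example in [11]. See also [2] for FW counterexamples with prescribed gradient directions.

Let $P_0=\{(p,z,b):0\le z,b\le1,\ |p+b|\le1\}$. Its vertices are $(\pm1,z,0)$, $(0,z,1)$ and $(-2,z,1)$ for $z\in\{0,1\}$. Write

$$o_\pm=(\pm1,0,0),\qquad a=(0,0,1),\qquad v=(0,1,1).$$

Put $\lambda=\sqrt{7/R}\le0.1$ and $\gamma=\lambda^2/(1+2\lambda^2)$. Constants in $O(\cdot)$ may depend on $\lambda$, and $\sigma$ is sufficiently small in terms of $\lambda$.

Suppose $y_i=(p,z,0)$ with $0<z=z_i\le\sigma$ and $0\le p\le2z^2$. Let $u_i=(-z/\lambda,0,z)$. Let $x_i'$ be the point of least norm on $[y_i,u_i]$, and $x_i''$ the point of least norm on $[x_i',o_+]$.

We have $\langle y_i,y_i-u_i\rangle=z^2+O(z^3)$ and $\|y_i-u_i\|^2=z^2/\gamma+O(z^3)$. The two step sizes are therefore $\gamma+O(z)$ and $\gamma z/\lambda+O(z^2)$, both in $(0,1)$, and

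$$x_i'=z\,(-\gamma/\lambda,\;1-\gamma,\;\gamma)+O(z^2),\qquad x_i''=z\,(0,\;1-\gamma,\;\gamma)+O(z^2).$$

The two moves decrease $\frac12\|x\|^2$ by $\gamma z^2/2+O(z^3)$ and $\gamma^2z^2/(2\lambda^2)+O(z^3)$. Each amount is at least $\lambda^2z^2/3$.

Write $x_i''=(p'',z'',b'')$. Orthogonality in the second minimization gives

$$p''=\|x_i''\|^2\in(0,z^2].\tag{7}$$

Set $y_{i+1}=(x_i''-b''v)/(1-b'')$. Its last coordinate is zero, and $z_{i+1}=(1-2\gamma)z+O(z^2)$. Hence

$$(1-3\lambda^2)z_i\le z_{i+1}\le(1-\lambda^2)z_i .\tag{8}$$

By (7), its first coordinate lies in $[0,2z_{i+1}^2]$. So the construction continues indefinitely from $y_0=(0,\sigma,0)$.

### D.3 The objective

At $y_i=(p,z,0)$ we prescribe the gradient

$$g_i=\Big(\frac{\tau z}{2\lambda},\;z,\;\frac{\tau(1-3z)}2\Big),\qquad \tau=\frac{2z^2}{3-z-pz/\lambda}.$$

For $\mathcal W=\{o_+,o_-,a\}$, equation (2) then holds with $\delta=\tau(1-z)/2$. The weights are $\nu_{o_\pm}=(1-z\mp z/\lambda)/2$ and $\nu_a=z$. So the simplex step aims at $u_i$. Note that $g_i-y_i=O(z_i^2)$.

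Fix a smooth function $\chi$ that is supported in the unit ball and equals 1 near the origin. Define

$$f_0(x)=\tfrac12\|x\|^2+\sum_{i\ge0}\chi\Big(\frac{x-y_i}{z_i^{3/2}}\Big)\langle g_i-y_i,\;x-y_i\rangle .$$

By (8), the supporting balls are disjoint. The $i$-th term has $C^2$ norm $O(\sqrt{z_i})$, so the series converges in $C^2$, and $\frac12I\preceq\nabla^2f_0\preceq2I$ for small $\sigma$.

Points in the balls have $z>0$ and $|b|/z\le2\sqrt\sigma$, whereas all $x_i'$ and $x_i''$ have $b/z\ge\lambda^2/2$. So $f_0$ agrees with $\frac12\|x\|^2$ in value and gradient at $x_i'$, $x_i''$ and the origin. At $y_i$ it agrees in value and has gradient $g_i$. Its minimum is $f_0(0)=0$.

### D.4 The run

We claim that an iteration from $x_i''$ with $\{o_+,a\}\subseteq\mathcal W\subseteq\{o_\pm,a\}$ ends at $x_{i+1}''$.

- *DiCG step.* The point $x_i''$ is interior, and its gradient satisfies $0<2p''<b''$ and $z''>0$. So the oracles return $o_-$ and $v$. The corresponding slopes are $2p''$ and $z_i+O(z_i^2)$, so the away direction is chosen. The ray leaves $P_0$ at $y_{i+1}$, where $\langle g_{i+1},y_{i+1}-v\rangle<0$. Hence this is a drop step to $y_{i+1}$. We have $\Delta_0\le f_0(x_i'')\le z_{i+1}^2$, and $\Delta_0=\Omega(z_i^2)$ by (F2).

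- *First simplex step.* It aims at $u_{i+1}$. It ends at $x_{i+1}'$, since that point is stationary for $f_0$ on the segment.

- *Second simplex step.* At $x_{i+1}'$ we have $c_0+c(o_+)<0$, while $c(o_-)$ and $c(a)$ are positive. So only $o_+$ has positive weight, and the step ends at $x_{i+1}''$.

- *Third simplex step, if made.* By (7), $c_0=c(o_+)=-c(o_-)>0$, and $c(a)>0$. So the step aims at $o_-$. Its direction has slope $O(z_i^2)$ and norm at least 1. By strong convexity it gains $O(z_i^4)$, so it is rejected for small $\sigma$.

The first two simplex steps each gain at least $\lambda^2z_{i+1}^2/3\ge7\Delta_0/(3R)$. As the cost ratios are at least $R/2$, both are successful. The time limit does not prevent the second step, since $T_1\le2T_0/R<\kappa T_0$. This proves the claim.

It remains to start from an empty working set. Apply (4) with $J=2$, $m_0=1/2$, $\bar y=x_0''$, $s_1=a$ and $s_2=o_+$. Choose $n_j$ so that $\langle n_j,\cdot\rangle$ has the unique minimizer $s_j$ and a unique maximizer $v_j$ on $P_0$. Scale $n_j$ so that adding any vector of norm at most 9 changes neither. These choices do not depend on $R$, so neither do the constants $m,L$ of $f$.

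The points $\bar x_j$ are interior and have norm at most $4\sigma$. Thus $\|\nabla f_0(\bar x_j)\|\le8\sigma$, and Lemma 6 applies by (5). In the two loading iterations $w\ge1$, so $\Delta_0\ge\rho$, while the whole error is $O(\sigma)$. Their simplex steps are therefore rejected for small $\sigma$.

After $N\ge2$ iterations the run from $x_1$ is at $(x_{N-2}'',0)$. By (8) and $R\ge700$,

$$h_N\ge\tfrac12z_{N-1}^2\ge\tfrac12\sigma^2(1-21/R)^{2N}\ge\tfrac12\sigma^2e^{-44N/R}.$$

Reaching error $\varepsilon$ thus takes at least $\frac R{44}\ln\frac{\sigma^2}{2\varepsilon}$ iterations. For small $\varepsilon$ this exceeds $\frac R{50}\ln\frac{h_0}\varepsilon$. ∎
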